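# A Fatigue Threshold for Near-Optimal Mechanisms in Mobile Geo-Location Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geo-location advertising model of Gatti, Rocco, Ceppi and Gerding, a user follows a random path, no ad is shown twice, and an ad preceded by $c$ others is discounted by a fatigue factor $\Lambda_c$. We ask for which fixed, efficiently computable fatigue curves the optimal welfare can be approximated arbitrarily well in polynomial time. The answer depends on one number,
$$\eta=\limsup_{k\to\infty}\frac{k\Lambda_{k-1}}{\Lambda_0+\dots+\Lambda_{k-1}}.$$
If $\eta=0$, we give an efficient polynomial-time approximation scheme. If $\eta>0$, we give a polynomial-time mechanism that loses an $O(\eta\log(2/\eta))$ fraction of the welfare. Both are truthful in expectation, and both allow exponentially many paths described by an acyclic Markov chain. Conversely, with just two paths, every polynomial-time algorithm loses an $\Omega(\eta)$ fraction, unless SAT is solvable in randomized polynomial time for infinitely many input lengths. For $\Lambda_c=(c+1)^{-s}$, assuming only $\mathrm{NP}\ne\mathrm{RP}$, an approximation scheme exists if and only if $s\ge1$.

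## 1 Introduction

A platform that sends ads to a moving user must decide what to show before it knows where the user will go. Each decision spends two resources: the ad, which cannot be shown again, and some of the user's attention. Gatti et al. (2014) modelled this problem and asked for mechanisms that are truthful, tractable and allocatively efficient. Their polynomial-time mechanism for the multi-path case has an approximation ratio inversely proportional to the number of paths. They left open both the hardness of the problem and the design of better approximations.

Related work mostly treats attention and uncertainty separately. Cascade models (Aggarwal et al. 2008; Kempe and Mahdian 2008) describe decaying attention along one known list of slots. For a single stream with geometric decay, Ieong, Mahdian and Vassilvitskii (2014) give an approximation scheme and an incentive compatible mechanism, and Zhang, Sarpe and Gionis (2025) give fast greedy algorithms. Liu et al. (2026) and Jiang, Gao and Cai (2026) obtain truthful-in-expectation $1/2$-approximations for cascade auctions by omitting ads at random. Without fatigue, the multi-path problem is a multistage stochastic matching problem, and the rounding of Naor, Srinivasan and Wajc (2025) yields ratio $0.652$ on explicit trees. Jiang (2023) gives constant ratios for resource allocation with Markovian arrivals.

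These results do not say when near-optimal welfare is attainable in the full model. We show that the answer is governed by the *elasticity* $\eta$ of the user's cumulative attention with respect to the number of ads. Under a complexity assumption, the smallest welfare loss achievable in polynomial time lies between $\Omega(\eta)$ and $O(\eta\log(2/\eta))$, and an approximation scheme exists exactly when $\eta=0$. The lower bound uses two paths and ignores incentives. The upper bound is truthful in expectation and handles exponentially many Markovian paths, so unlikely paths need not be discarded.

The main difficulty is that $\eta=0$ does not bound the number of ads that matter. A dynamic program therefore cannot remember which ads were shown. We instead write a linear program for an imaginary user whose fatigue is memoryless. We then show that every feasible point, scaled by a fixed factor close to one, can be delivered *exactly* to the real user.

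Several of our tools are known. Exact optimization over a scaled relaxation is due to Lavi and Swamy (2011), and it gives a maximal-in-distributional-range mechanism (Dobzinski and Dughmi 2009). We also use color-coding (Alon, Yuster and Zwick 1995), and we correct for availability by dividing by its probability, as in Alaei (2014) and the omission mechanisms above.

## 2 Problem Statement

**User mobility model.** We are given a directed acyclic graph with node set $N$ and root $n_1$, where the user starts. From node $n$ the user moves to $n'$ with probability $P(n,n')$, and stops with the remaining probability. Ads do not affect these moves. When the graph is a tree, this is the tree of paths of Gatti et al. In general it can contain exponentially many paths. For instance, a Markovian walk of $\tau$ steps on a map with vertex set $V$ needs only $O(\tau|V|)$ nodes.

**Advertising model.** Each advertiser $a\in A$ has one ad, a private reward $r_a\ge0$ per visit, and a known quality $q_{a,n}\in[0,1]$ at each node. An *advertising plan* $\theta$ shows at most one ad at each visited node and never shows an ad twice. Its decisions may depend on the path so far and on random coins.

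**User attention model.** The *rank* of a displayed ad is the number of ads shown before it. An ad of rank $c$ receives attention $\Lambda_c$, where $1=\Lambda_0\ge\Lambda_1\ge\dots\ge0$ is the *fatigue curve*. We fix the curve and assume that $\Lambda_0,\dots,\Lambda_k$ are rationals computable in time polynomial in $k$.

The *exposure* $z_{a,n}(\theta)$ is the expected attention that $a$ receives at $n$, counting zero when it is not shown there. The visit through rate and the social welfare are
$$VTR_a(\theta)=\sum_n q_{a,n}z_{a,n}(\theta),\qquad SW(\theta)=\sum_a r_a\,VTR_a(\theta).$$
Let $OPT$ be the largest welfare of any plan. It is attained by a deterministic plan.

Define the cumulative attention and its *elasticity* by
$$S(k)=\sum_{c<k}\Lambda_c,\qquad \eta_k=\frac{k\Lambda_{k-1}}{S(k)}\in[0,1],\qquad \eta=\limsup_{k\to\infty}\eta_k .$$

**Example 1.** Geometric fatigue $\Lambda_c=\lambda^c$ with $\lambda<1$ has $\eta=0$. The absence of fatigue gives $\eta=1$. For $\Lambda_c=(c+1)^{-s}$ with $s\ge0$, the sequence $\eta_k$ converges to $\max\{0,1-s\}$.

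**Mechanism design problem.** A mechanism receives reports $\hat r_a$, runs a plan online, and charges transfers $t_a$. It is *truthful in expectation* if reporting $r_a$ maximizes each advertiser's expected utility, whatever the others report. It is *individually rational* (IR) if truthful utility is nonnegative, and *weakly budget balanced* (WBB) if the total transfer is nonnegative. It has *ratio* $\rho$ if its expected welfare is always at least $\rho\cdot OPT$. Inputs are rational, and algorithms may flip coins of rational bias.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following hold for every fatigue curve as above.*

1. *If $\eta=0$, then for every $\delta>0$ there is a truthful-in-expectation, IR and WBB mechanism with ratio $1-\delta$. Its running time is $F(\delta)$ times a polynomial in the input size, where $F$ depends on the curve and the polynomial does not depend on $\delta$.*
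2. *If $\eta>0$, there is a polynomial-time, truthful-in-expectation, IR and WBB mechanism with ratio $1/(1+c_1\eta\log(2/\eta))$.*
3. *Suppose $\eta>0$ and some randomized polynomial-time algorithm has ratio $1-c_2\eta$ on trees with two paths, unit rewards and qualities in $\{0,1\}$. Then SAT has a randomized polynomial-time algorithm that is correct for infinitely many input lengths. If in addition $\eta_k$ converges, then $\mathrm{NP}=\mathrm{RP}$.*

Section 3 proves part 3, and Section 4 proves parts 1 and 2.

## 3 Two-Path Case

An instance of three-dimensional matching has disjoint sets $X_1,X_2,X_3$ of size $p$ and $m$ triples in $X_1\times X_2\times X_3$. We use the following theorem of Petrank (1994). There are constants $\Delta$ and $\xi>0$ such that, when each element lies in at most $\Delta$ triples, it is NP-hard to distinguish

- *yes-instances*, which have a matching of size $p$, from
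- *no-instances*, in which every matching has size at most $(1-\xi)p$.

We may assume that each element lies in some triple. The trunk in the next construction plays the role of the dummy jobs in the reduction of Lenstra, Shmoys and Tardos (1990).

**Proposition 1.** *From such an instance one can build in polynomial time a two-path tree, with unit rewards and qualities in $\{0,1\}$, such that $OPT=S(m)$ for a yes-instance and*
$$OPT\le\Big(1-\frac{\xi\eta_m}{2\Delta}\Big)S(m)\tag{1}$$
*for a no-instance.*

*Proof.* The ads are the triples. The tree has a trunk followed by two equally likely branches. The trunk starts at a root where all qualities are zero. For each $x\in X_1$ lying in $d_x$ triples, it then has $d_x-1$ nodes labelled $x$. The first branch has one node labelled by each element of $X_2$, and the second has one for each element of $X_3$. An ad has quality $1$ at a labelled node if its triple contains the label, and quality $0$ otherwise.

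Each path has $m$ labelled nodes, so $OPT\le S(m)$. Given a perfect matching, show the unmatched triples on the trunk and the matched triples on both branches. This gives welfare $S(m)$.

Now take a deterministic plan for a no-instance. Deleting its displays of quality zero cannot reduce its welfare, so assume there are none. Let $e_0,e_1,e_2$ count the empty labelled nodes on the trunk and on the two branches.

The set $J$ of triples not shown on the trunk has size $p+e_0$. The branches show subsets of $J$ of sizes $p-e_1$ and $p-e_2$. Hence at least $p-e_0-e_1-e_2$ triples appear on both branches. These triples have distinct second coordinates and distinct third coordinates.

Every $x\in X_1$ lies in some triple of $J$, so deleting $e_0$ triples from $J$ makes the first coordinates distinct as well. This leaves a matching of size at least $p-2e_0-e_1-e_2$. Therefore $2e_0+e_1+e_2\ge\xi p\ge\xi m/\Delta$, and the welfare is
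$$\tfrac12S(m-e_0-e_1)+\tfrac12S(m-e_0-e_2)\le S(m)-\frac{\xi m}{2\Delta}\Lambda_{m-1}.\qquad\square$$

In particular, exact optimization with two paths is NP-hard for every strictly positive curve.

*Proof of Theorem 1, part 3.* Put $c_2=\xi/(16\Delta)$. For some constant integer $d$, Petrank's reduction maps a formula of length $\ell\ge2$ to an instance with at most $\ell^d$ triples. Choose $k\in[\ell^d,(\ell+1)^d)$ maximizing $\eta_k$. These intervals cover all large integers, so $\eta_k\ge\eta/2$ for infinitely many $\ell$. If the sequence converges, this holds for all large $\ell$.

Take disjoint copies of the matching instance so that the number $m$ of triples lies in $(k/2,k]$. This preserves yes-instances and no-instances. Monotonicity of $\Lambda$ and $S$ gives $\eta_m\ge\eta_k/2$. Apply Proposition 1, run the assumed algorithm on both paths with the same random bits, and accept if the resulting welfare exceeds the bound in (1).

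A no-instance is never accepted. When $\eta_k\ge\eta/2$, the relative gap in (1) is at least $2c_2\eta$. On a yes-instance the expected relative loss is at most $c_2\eta$, so Markov's inequality gives acceptance probability at least $1/2$. $\square$

## 4 Multi-Path Case

### 4.1 A Restricted Domain

Summable curves admit a simple deterministic scheme.

**Proposition 2.** *Suppose $\sum_c\Lambda_c<\infty$. For every $H\ge1$ there is a deterministic, dominant-strategy truthful mechanism with ratio $1-\sum_{c\ge H}\Lambda_c$ and running time $|A|^{O(H)}$ times a polynomial.*

*Proof.* Backward induction over pairs (node, set of ads shown) finds the best plan that shows at most $H$ ads on every path. This rule is maximal in range, so VCG transfers make it truthful (Nisan and Ronen 2007).

Showing only the ad to which an optimal plan gives rank $c$ is itself a plan, and it gives that ad attention $1$. So rank $c$ contributes at most $\Lambda_c\,OPT$ to the optimum. Summing over $c\ge H$ bounds the loss. $\square$

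**Example 2.** Let $\Lambda_c=1/(c+1)$, so that $\eta=0$. Take one path with $k$ nodes, $k$ ads, and unit rewards and qualities. Then $OPT\ge\ln k$, while a plan with at most $H$ ads earns at most $1+\ln H$. No fixed truncation gives a constant ratio. (Thus the truncation bound in Proposition 1 of Gatti et al. needs an assumption on the curve, such as $\Lambda_{i+j}\le\Lambda_i\Lambda_j$.)

### 4.2 Approximate Mechanism

Fix $\varepsilon$ such that $1/\varepsilon$ is an integer and $\varepsilon\le1/8$. Put
$$B=3/\varepsilon^3,\qquad I=\lceil\log_2(4B/\varepsilon)\rceil,\qquad M=2BI/\varepsilon,$$
and fix an integer $H\ge M$. We write $x^+=\max\{x,0\}$.

**Blocks of ranks.** Block $0$ consists of the ranks $0,\dots,H-1$. The ranks $c$ with $H\le c<|N|$ and $\Lambda_c>0$ are divided into blocks $1,\dots,T$, where possibly $T=0$. Block $t$ starts at the first unassigned rank, whose attention we call $\mu_t$. It contains all unassigned ranks with attention greater than $\mu_t/2$.

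Let $k_t$ be the number of ranks in block $t$, let $m_t$ be their total attention, and let $R_t=k_0+\dots+k_t$. When $T\ge1$, set $\mu_0=2\mu_1$. Then
$$\mu_{t+1}\le\mu_t/2,\qquad \Lambda_c\ge\mu_t/2\quad\text{for all }c<R_t.\tag{2}$$
For $t\ge1$ define
$$\sigma_t=\frac{\mu_t}{\varepsilon^2},\qquad \beta_t=\frac{(1-\varepsilon)\sigma_t}{m_t+\sigma_t}\in(0,1).$$

**Linear programming formulation.** Independently of the reports, give each ad an independent uniform color $\chi(a)$ from a set of $H/\varepsilon$ colors.

The program describes an imaginary process that passes through phases $0,\dots,T$ and makes *attempts* to show ads. In phase $0$ it attempts $H$ ads of distinct colors, remembering the set $D$ of colors used. In a phase $t\ge1$ it keeps no count. Each attempt is worth $\sigma_t$ units of attention and ends the phase with probability $\beta_t$. The process may also leave such a phase voluntarily.

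All variables are nonnegative functions of the node $n$. For such a function $f$, let
$$(\mathsf Pf)(n)=\sum_{n'}P(n',n)f(n').$$
For each color set $D$ with $|D|<H$ there are variables $v_D$ and $x_{a,D}$, the latter only when $\chi(a)\notin D$. They represent the probabilities of arriving with color set $D$, and of doing so and attempting $a$. At every node we require
$$v_D=\mathbf 1[n=n_1,\,D=\emptyset]+\mathsf P\Big(v_D-\sum_a x_{a,D}+\sum_{a:\chi(a)\in D}x_{a,D\setminus\{\chi(a)\}}\Big),\qquad \sum_a x_{a,D}\le v_D.\tag{3}$$
Put $e_0=\sum_{|D|=H-1}\sum_a x_{a,D}$.

For $t=1,\dots,T$, the variables $u_t$, $x_{a,t}$ and $e_t$ represent the probabilities of arriving in phase $t$, attempting $a$ in it, and leaving it. A further variable $g_{a,t}$ records past use of $a$ in the phase. With $x_t=\sum_a x_{a,t}$, we require
$$u_t=\mathsf P(u_t-e_t+e_{t-1}),\tag{4}$$
$$x_t\le u_t/2,\qquad \beta_tx_t\le e_t\le u_t,\tag{5}$$
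$$g_{a,t}\ge\mathsf Pg_{a,t}+x_{a,t}-\varepsilon e_t,\qquad \mathsf Pg_{a,t}\le\varepsilon u_t.\tag{6}$$
Constraints (6) keep the past use of each ad small relative to the probability of being in the phase. Probability that leaves the phase may take a proportional amount of past use with it.

Let $\mathcal Y$ be the polytope of vectors
$$y_{a,n}=\sum_D\Lambda_{|D|}\,x_{a,D}(n)+\sum_{t\ge1}\sigma_t\,x_{a,t}(n)$$
obtained from feasible solutions. It depends on neither rewards nor qualities. Write $W(y)=\sum_{a,n}r_aq_{a,n}y_{a,n}$.

**Proposition 3.** $\mathbb E_\chi\big[\max_{y\in\mathcal Y}W(y)\big]\ge(1-\varepsilon)OPT$.

*Proof.* Follow a deterministic optimal plan with one change: while fewer than $H$ ads have been shown, skip any ad whose color has already been shown. Call the resulting plan $\theta_\chi$.

Fix a path and a display of ad $a$ by the optimal plan. The earlier decisions of $\theta_\chi$ do not depend on $\chi(a)$, so this display is skipped with probability at most $\varepsilon$. Skipping only lowers later ranks. Hence $\mathbb E_\chi[SW(\theta_\chi)]\ge(1-\varepsilon)OPT$, and it suffices to prove that $z(\theta_\chi)\in\mathcal Y$.

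We first assign values to each history of the walk. Suppose the history ends at $n$, and $c$ ads were shown before $n$. Values not specified below are zero.

- If $c<H$, set $v_D=1$ for the set $D$ of colors shown so far. Set $x_{a,D}=1$ if $a$ is shown at $n$.
- If $c$ lies in block $t\ge1$, set
$$u_t=1-\frac{\beta_t}{\sigma_t}\big(S(c)-S(R_{t-1})\big),$$
and set $u_{t+1}=1-u_t$ if $t<T$. Set $x_{a,t}=\Lambda_c/\sigma_t$ if $a$ is shown at $n$. If an ad of rank $R_t-1$ is shown at $n$, set $e_t=u_t$ and all $g_{a,t}=0$. Otherwise set $e_t=\beta_tx_t$, and let $g_{a,t}$ be the sum of $x_{a,t}$ along the history, including $n$.

Read $\mathsf Pf$ as the value of $f$ at the preceding node of the history. Then (3) and (4) hold by construction.

Since $\beta_tm_t/\sigma_t\le1-\varepsilon$, throughout block $t$ we have $u_t\ge u_t-\beta_tx_t\ge\varepsilon$. Also $x_t\le\mu_t/\sigma_t=\varepsilon^2$. These bounds give (5).

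Each ad is shown at most once, so during block $t$ we have $\mathsf Pg_{a,t}+x_{a,t}\le\varepsilon^2\le\varepsilon u_t$. This gives (6), including at the last display of the block, where $e_t=u_t$. Outside block $t$, constraints (5) and (6) for $t$ are trivial.

Finally, sum these values over the histories ending at each node, weighted by their probabilities. By the Markov property, the value at the preceding node becomes $\mathsf Pf$. We obtain a feasible solution with $y=z(\theta_\chi)$. $\square$

We now fix any feasible solution, with vector $y$, and turn it into a plan in three steps.

**Step 1: generating attempts.** Run the following process alongside the user's walk.

In phase $0$, with color set $D$, attempt $a$ with probability $x_{a,D}/v_D$ and add its color to $D$. The phase ends after $H$ attempts. By (3), the process arrives with set $D$ with probability $v_D$, and ends phase $0$ with probability $e_0$.

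Whenever a phase ends, the next begins at the next node. The process stops after phase $T$.

In a phase $t\ge1$ the process is either *passive* or *active*. It starts passive, and once active it stays so until the phase ends. At a node $n$, dropping the index $t$, it does the following.

1. If passive, it becomes active with the probability that makes the total probability of being at $n$, in this phase and active equal to $u/2$.
2. If active, it makes at most one attempt, choosing $a$ with probability $2x_a/u$. After an attempt it flips a coin with heads probability $\beta$. Heads ends the phase.
3. If the phase has not ended, an active process ends it with probability
$$\nu=\frac{\min\{e,u/2\}-\beta x}{u/2-\beta x},$$
and a passive process ends it with probability $(2e/u-1)^+$.

Thus departures are drawn first from the active processes, which are the only ones that have used ads in this phase. Call an attempt *fresh* if its ad has not been attempted earlier in the same phase.

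**Proposition 4.** *The process is well defined. For $t\ge1$ it attempts $a$ at $n$ in phase $t$ with probability $x_{a,t}(n)$. Conditional on this event, the attempt is fresh with probability $\varphi_{a,t}(n)\ge1-4\varepsilon$. These probabilities can be computed exactly in time polynomial in the size of the program and its solution.*

*Proof.* We show in topological order that the process arrives in phase $t$ with probability $u$, and arrives already active with probability at most $u/2$. Nodes with $u=0$ are then never reached in this phase and can be ignored.

If these statements hold at a node, instruction 1 is possible there. By (5), the other probabilities lie in $[0,1]$. The process attempts $a$ with probability $x_a$ and ends the phase with probability
$$\min\{e,u/2\}+(e-u/2)^+=e.$$
It remains active with probability $(u/2-e)^+\le(u-e)/2$. Equation (4) now gives both statements at later nodes.

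Let $h_a(n)$ be the probability that, after the instructions at $n$, the process is still in phase $t$ and has attempted $a$ in that phase. An active process remains in the phase with probability
$$s=(1-2\beta x/u)(1-\nu)=(1-2e/u)^+,$$
independently of its past. Using $2x\le u$, we get
$$h_a=s\,\mathsf Ph_a+\Big(\frac u2-\mathsf Ph_a\Big)\frac{2x_a}{u}(1-\beta)(1-\nu)\le s\,(\mathsf Ph_a+x_a).\tag{7}$$

We claim that $h_a\le g_a+\varepsilon(u-e)$. If this holds at all earlier nodes, then (4) gives $\mathsf Ph_a\le\mathsf Pg_a+\varepsilon u$. If $e\ge u/2$, then $h_a=0$ and the claim holds. Otherwise (7) and (6) give
$$h_a\le\Big(1-\frac{2e}u\Big)(\mathsf Pg_a+x_a+\varepsilon u)\le\mathsf Pg_a+x_a+\varepsilon u-2\varepsilon e\le g_a+\varepsilon(u-e).$$

This proves the claim, and so $\mathsf Ph_a\le\mathsf Pg_a+\varepsilon u\le2\varepsilon u$. An active process chooses its attempt independently of its past. Hence $\varphi_a=1-2\,\mathsf Ph_a/u\ge1-4\varepsilon$. The equality in (7) is an affine recursion, which computes $h_a$ with polynomially many bits. $\square$

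**Step 2: bounding the attention in each phase.** A phase may contain far more attempts than its average. Such runs cannot be discarded, because they may carry most of an advertiser's value. We instead keep only the attempts made shortly before a coin is due to show heads, and increase their weight.

Draw in advance an independent sequence of coins for each phase $t\ge1$. The $j$th attempt of the phase uses the $j$th coin. Put
$$b_t=\lceil\varepsilon/\beta_t\rceil,\qquad \pi_t=1-(1-\beta_t)^{b_t}.$$
Call the $j$th attempt *marked* if at least one of the coins $j,\dots,j+b_t-1$ is heads. Marking looks ahead at the mechanism's own coins, but not at the user's moves.

We now define *requests*, each with an ad, a node and a *demand*.

- The $(c+1)$th attempt of phase $0$ is a request with demand $\Lambda_c$.
- A fresh, marked attempt for $a$ at $n$ in phase $t\ge1$ is a request with demand $\sigma_t/(\pi_t\varphi_{a,t}(n))$.

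**Proposition 5.** *The expected demand for $a$ at $n$ is $y_{a,n}$. Moreover, in every run:*

- *(a) phase $t$ has at most $k_t$ requests, all for different ads;*
- *(b) each request in phase $t\ge1$ has demand at most $B\mu_t$;*
- *(c) the total demand in phases $0,\dots,t$ is at most $S(R_t)/(1-7\varepsilon)$.*

*Proof.* Consider the event that the $j$th attempt of phase $t$ is a fresh attempt for $a$ at $n$. It does not depend on the coins $j,j+1,\dots$ of that phase. Conditional on it, the attempt is marked with probability $\pi_t$. So phase $t$ contributes expected demand $\sigma_tx_{a,t}(n)$. Adding phase $0$ gives $y_{a,n}$.

A phase ends no later than its first heads, so it has at most $b_t$ marked attempts. Since $m_t\le k_t\mu_t$,
$$\frac{\varepsilon}{\beta_t}\le\frac{\varepsilon}{1-\varepsilon}(1+\varepsilon^2k_t)\le k_t.$$
Thus $b_t\le k_t$. The ads are different by freshness, or by their colors in phase $0$. This proves (a).

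From $(1-\beta_t)^{-b_t}\ge1+b_t\beta_t$ we get
$$\frac1{\pi_t}\le1+\frac1{b_t\beta_t}\le1+\frac1\varepsilon.$$
Each demand is therefore at most $\frac{1+\varepsilon}{1-4\varepsilon}\mu_t/\varepsilon^3\le B\mu_t$. This proves (b).

The total demand in phase $t\ge1$ is at most
$$\frac{\sigma_t(b_t+1/\beta_t)}{1-4\varepsilon}\le\frac{\sigma_t+\frac{1+\varepsilon}{1-\varepsilon}(m_t+\sigma_t)}{1-4\varepsilon}\le\frac{m_t+2\sigma_t}{1-6\varepsilon}.$$
By (2), $\Lambda_H\le S(H)/H$ and $H\ge4/\varepsilon^3$, we have
$$\sum_{t\ge1}2\sigma_t\le4\Lambda_H/\varepsilon^2\le\varepsilon S(H).$$
The total demand through phase $t$ is thus at most $(1+\varepsilon)S(R_t)/(1-6\varepsilon)$, which implies (c). $\square$

**Step 3: serving the requests.** An ad may still be requested in many phases, and a demand may be much larger than $\mu_t$. We handle both problems by showing fewer ads, so that each receives more attention.

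**Proposition 6.** *Let $\gamma\in(0,1-2\varepsilon]$ be rational. Suppose that for each $t\in\{1,\dots,T\}$ there is an integer $k\ge1$ with*
$$S(k)\ge\frac{\gamma S(R_t)}{1-7\varepsilon}+\varepsilon+\frac{\gamma kM\mu_t}{2}.\tag{8}$$
*Then there is a plan whose exposure vector is exactly $\kappa y$, where $\kappa=(1-\varepsilon)\gamma$. It runs in time polynomial in the size of the program, its solution and $\gamma$.*

*Proof.* Condition on the walk and on the whole sequence of requests. Using new, independent randomness, we give each request of demand $d$ expected attention exactly $\kappa d$. Every decision will depend only on the requests seen so far. Proposition 5 then gives the result.

A request has *order* $i$ if it is the $i$th request for its ad. By (a), orders are at most $T+1$. At the start, choose the *main mode* with probability $1-\varepsilon$. For $I<i\le T+1$, choose *mode $i$* with probability $\omega_i=B2^{2-i}$. This is possible because $\sum_{i>I}\omega_i\le B2^{2-I}\le\varepsilon$. With the remaining probability, show nothing.

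*Mode $i$.* Only requests of order $i$ are served, so no ad is repeated. Consider such a request, in phase $t$ and with demand $d$.

Any ad with a request of order $i$ by phase $t$ had its first request by phase $t-i+1$. By (a), there are at most $R_{t-i+1}$ such ads, including the present one. So the number $c$ of ads already shown is less than $R_{t-i+1}$. By (2) and (b),
$$\Lambda_c\ge\mu_{t-i+1}/2\ge2^{i-2}\mu_t\ge d/\omega_i.$$
Show the ad with probability $\kappa d/(\omega_i\Lambda_c)\le1$. Including the choice of mode, its expected attention is $\kappa d$.

*Main mode.* Only requests of order at most $I$ are served. Number them $j=1,2,\dots$ in time order, with ads $a_j$ and demands $d_j$. Each ad $a$ draws an independent uniform number $U_a\in[0,1)$.

Request $j$ receives an interval of length $p_j$, defined below. The intervals of one ad are placed consecutively, starting from $0$. The request is *selected* if $U_{a_j}$ lies in its interval, so each ad is selected at most once.

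Let $C_j$ be the number of ads other than $a_j$ that are selected before request $j$. It is independent of $U_{a_j}$. Put $E_j=\mathbb E[\Lambda_{C_j}]$, and let $p_j$ be the least nonnegative multiple of $\varepsilon/|N|$ with
$$p_jE_j\ge\gamma d_j.$$
We prove by induction on $j$ that $p_j$ exists and that the intervals fit in $[0,1)$.

For a request in phase $0$ we have $C_j\le j-1$. Hence $E_j\ge\Lambda_{j-1}=d_j$, and $p_j\le\gamma+\varepsilon/|N|$.

Now let request $j$ be in phase $t\ge1$. Selecting an earlier request $l$ increases $S(\text{number of selected requests})$ by $\Lambda_{C_l}$. There are at most $|N|$ requests, so (c) gives
$$\mathbb E[S(C_j)]\le\sum_{l<j}p_lE_l\le\gamma\sum_{l<j}d_l+\varepsilon\le\frac{\gamma S(R_t)}{1-7\varepsilon}+\varepsilon.$$
Monotonicity of $\Lambda$ gives $S(k)\le S(c)+k\Lambda_c$ for all $c$ and $k$. Take $c=C_j$, take expectations, and use (8):
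$$E_j\ge\frac{S(k)-\mathbb E[S(C_j)]}{k}\ge\frac{\gamma M\mu_t}{2}.$$
By (b), it follows that $p_j\le2B/M+\varepsilon/|N|=\varepsilon/I+\varepsilon/|N|$.

An ad has at most one request in phase $0$, and at most $\min\{I,|N|\}$ requests served in this mode. Its intervals thus have total length at most $\gamma+2\varepsilon\le1$. This completes the induction.

When request $j$ is selected, the number $c$ of ads actually shown is at most $C_j$. Show its ad with probability
$$\frac{\gamma d_j}{p_jE_j}\cdot\frac{\Lambda_{C_j}}{\Lambda_c}\le1,$$
reading $0/0$ as $0$. Its expected attention in the main mode is $\gamma d_j$. Including the choice of mode, it is $\kappa d_j$.

Finally, $C_j$ is a sum of independent Bernoulli variables whose parameters are multiples of $\varepsilon/|N|$. So $E_j$ is computable exactly by convolution, and $U_a$ needs only that finite precision. The numbers in Step 2 have polynomial length because $b_t\le k_t\le|N|$. $\square$

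The elasticity enters only in verifying (8). Put $L=\lceil\log_2(2M)\rceil$, so that $L=O(\log(1/\varepsilon))$.

**Proposition 7.** *Condition (8) can be met for every $t$ in each of the following cases.*

- *(i) We have $\eta_j\le\varepsilon$ for all $j\ge K$, where $K\ge1$ is an integer, $H=KM$, and $\gamma=1-(L+9)\varepsilon>0$.*
- *(ii) The curve is arbitrary, $\varepsilon=1/8$, $H=M$, and $\gamma=1/(2M)$.*

*Proof.* Write $R=R_t$. We have $S(R)\ge1$, and (2) gives
$$R\mu_t/2\le R\Lambda_{R-1}=\eta_RS(R).\tag{9}$$

In case (i), take $k=\lfloor R/M\rfloor$. Then $k\ge K$ and $R/k\le2M$, so
$$\frac{S(k)}{S(R)}=\prod_{j=k+1}^{R}\Big(1-\frac{\eta_j}{j}\Big)\ge1-\varepsilon\ln\frac Rk\ge1-L\varepsilon.$$
Also $\gamma/(1-7\varepsilon)\le1-(L+2)\varepsilon$. By (9) and $kM\le R$, each of the last two terms of (8) is at most $\varepsilon S(R)$. So the right side of (8) is at most $(1-L\varepsilon)S(R)$.

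In case (ii), take $k=R$. By (9) and $\eta_R\le1$, the right side of (8) is at most $(4/M+1/8+1/2)S(R)\le S(R)$. $\square$

**Economic mechanism.** The parameters $\varepsilon,H,\gamma$ and the coloring are chosen independently of the reports. Let $\hat W$ be $W$ with the reported rewards, and let $\hat W_{-a}$ omit the terms of advertiser $a$. The mechanism computes
$$y^*\in\arg\max_{y\in\mathcal Y}\hat W(y)$$
by linear programming. It runs the plan of Proposition 6 for $y^*$ and charges
$$t_a=\kappa\Big(\max_{y\in\mathcal Y}\hat W_{-a}(y)-\hat W_{-a}(y^*)\Big).$$

**Proposition 8.** *In either case of Proposition 7, the mechanism is truthful in expectation, IR and WBB. It has ratio $(1-\varepsilon)^2\gamma$ and runs in time $2^{O(H/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Fix the coloring. The exposure vector is exactly $\kappa y^*$, so the expected utility of $a$ is
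$$\kappa\Big(r_a\sum_nq_{a,n}y^*_{a,n}+\hat W_{-a}(y^*)\Big)-\kappa\max_{y\in\mathcal Y}\hat W_{-a}(y).$$
The second term does not depend on $\hat r_a$. Reporting $r_a$ makes the mechanism maximize the first term over the fixed set $\mathcal Y$. This proves truthfulness.

Clearly $t_a\ge0$. Since $\hat W(y^*)\ge\max_y\hat W_{-a}(y)$, we also have $t_a\le\hat r_aVTR_a$. These inequalities give WBB and IR. The transfer can be collected as a price $t_a/VTR_a\le\hat r_a$ per visit, with no charge when $VTR_a=0$.

The ratio follows from Propositions 3 and 6. The mechanism solves $|A|+1$ linear programs, each involving at most $2^{H/\varepsilon}$ color sets and at most $|N|$ further phases. This gives the running time. $\square$

*Proof of Theorem 1, parts 1 and 2.* If $\varepsilon>\eta$, then $\eta_j\le\varepsilon$ for all $j$ beyond some $K$. For $\varepsilon$ below an absolute constant $\varepsilon_0$, case (i) then gives ratio at least
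$$1-(L+11)\varepsilon=1-O(\varepsilon\log(1/\varepsilon)),$$
and we may choose $\varepsilon_0$ so that this is at least $1/2$.

If $\eta=0$, we may take $\varepsilon$ arbitrarily small, which proves part 1.

If $0<\eta<\varepsilon_0/2$, take $\varepsilon\in(\eta,2\eta]$ with $1/\varepsilon$ an integer, and use $1-x\ge1/(1+2x)$ for $0\le x\le1/2$. If $\eta\ge\varepsilon_0/2$, case (ii) gives a positive absolute ratio. Choosing $c_1$ large enough covers both ranges and proves part 2. $\square$

**Example 3.** For $\Lambda_c=1/(c+1)$ we have $\eta_k\le1/\ln k$ for $k\ge2$, so we can take $K=\lceil e^{1/\varepsilon}\rceil$. Part 1 then holds with $F(\delta)=2^{2^{O(\delta^{-1}\log(1/\delta))}}$.

A doubly exponential dependence is necessary under the randomized exponential time hypothesis. Indeed, for this curve Proposition 1 has relative gap $\Omega(1/\log m)$. A scheme with $F(\delta)=2^{2^{o(1/\delta)}}$ would therefore decide formulas of length $\ell$ in randomized time $2^{\ell^{o(1)}}$.

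## 5 Conclusions and Future Work

For a fixed, efficiently computable fatigue curve, and under the complexity assumption of Theorem 1, multi-path geo-location advertising has an approximation scheme exactly when the elasticity $\eta$ is zero. The threshold is the same for two paths as for exponentially many Markovian paths. Requiring truthfulness in expectation does not move it. Above the threshold, the best achievable welfare loss is proportional to $\eta$, up to a factor $O(\log(2/\eta))$.

Our constants are not optimized, and the general mechanism is not practical as it stands. We leave open whether the logarithmic factor can be removed. We also leave open whether the non-summable curves with $\eta=0$ admit a deterministic truthful scheme.
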